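# Near-Optimal Mechanism Design for Unbiased Federated Learning with Private Costs and Intrinsic Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased federated learning (FL) needs every client to participate with positive probability, and clients who value the global model can help to pay for it. Such bi-directional payments have been analyzed for a server that knows each client's cost and intrinsic value. This paper treats the case in which both are private and all clients receive the same model. The server must then decide how much influence each report has on that model, and the feasible patterns of influence are #P-hard to describe exactly. We prove that a single entropy inequality describes them up to a universal constant, and asymptotically exactly when no report is decisive. This reduces the server's problem to a convex program over one menu per client, implemented by a sequential vote. For arbitrary priors and any budget above a negligible floor, the resulting loss is within a constant factor of the best Bayesian mechanism. In large populations, the factor is $1+o(1)$ and no floor is needed. We also determine how accurately FL can finance itself. With $N$ statistically identical clients, quadratic costs and no budget, the optimal loss is asymptotic to $CN^{-1/2}(\ln N)^{-1/6}$, and we identify $C$. Linear pricing has loss $\Omega(N^{-1/3})$, even with complete information.

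## I. Introduction

Federated learning (FL) trains a shared model on data that stay with many clients [1]. Training consumes the clients' resources, so a server with a limited budget must decide whose participation to buy. Buying a fixed subset biases the model when the data are non-i.i.d. Luo et al. [2] avoid this bias by paying each client for a *participation probability* and weighting its updates by the inverse of that probability. They also give each client an *intrinsic value* for the global model, and find that clients with high values end up paying the server.

That conclusion assumes complete information, and [2] leaves the Bayesian case open. A client who is asked to pay can claim that it does not care about the model, collect a reward, and still receive the model. To deter this, the server must let the claim change either the client's workload or the quality of the shared model.

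The second instrument is scarce, because $N$ independent reports cannot all have much influence on one outcome. Deciding which patterns of influence can be realized is #P-hard, even with two types per client [3]. Since cost and value are both private, the usual one-dimensional virtual-value method does not avoid this difficulty. Hence we ask:

**Question 1:** *How much influence over the shared model can the server give to all clients at once, and how should it use this influence to elicit costs and values?*

The answer matters most when the budget is small. The clients' total value for the model grows linearly in $N$, which suggests that a large federation could pay for its own training. However, each client's influence shrinks with $N$, and its reason to pay shrinks with it. Our second question concerns the balance between these effects:

**Question 2:** *How accurate an unbiased model can a large population finance when costs and values are private?*

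We answer both questions, measuring model performance by the convergence bound of [2]. Our contributions are the following.

- *Entropy Characterization of Influence:* One inequality is necessary for a pattern of influence to be feasible, and is sufficient up to a universal constant (Theorem 1). This is an approximate analogue, for public projects, of Border's theorem for auctions [4]. It holds for types of any dimension.

- *Constant-Factor Optimal Mechanism for All Priors:* A menu-and-vote mechanism is within a universal factor of every Bayesian mechanism, given a negligible minimum budget (Theorem 2). Clients may be heterogeneous, and a client's cost and value may be arbitrarily correlated. The mechanism is exactly truthful and meets its budget in every realization.

- *Asymptotically Exact Solution:* When each type is expected to occur many times and the optimal loss is small, the same mechanism is optimal up to a factor $1+o(1)$, at every budget (Theorem 3).

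- *Sharp Self-Financing Law:* We find the optimal loss of a large population, including its leading constant (Theorem 4). At zero budget, it is polynomially smaller than the loss of linear pricing and of dominant-strategy mechanisms with ex post constraints (Theorem 5).

## II. Related Works

Mechanisms that buy sampling probabilities from agents with private costs are known for surveys [5], [6] and for FL [7], [8]. Ding et al. [9] handle several private resource parameters by reducing them to one. These works do not elicit a private value for the shared model. Other designs motivate clients by degrading or selling the model individually [10], [11], which requires the ability to withhold it. Tang and Wong [12] treat FL as a public good and maximize welfare in Nash equilibrium.

For public goods with one-dimensional values and a known production cost, the second-best mechanism is due to Güth and Hellwig [13]. Its revenue grows like $\sqrt N$ [14]–[16], which reflects a variance bound on individual influence [17]. Xi and Xie [16] obtain asymptotic efficiency with voting thresholds between $\sqrt N$ and $\sqrt{N\ln N}$ below the mean. Kuzmics and Steg [18] show that dominant strategies with a balanced budget severely restrict a binary project. In our problem, the agents also produce the good at private costs, and we approximate the vanishing loss itself.

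Gopalan, Nisan and Roughgarden [3] rule out an exact Border theorem for public projects unless the polynomial hierarchy collapses. Cai et al. [19] give general sampling-based algorithms with additive error. We instead give one explicit inequality with multiplicative error, which is what small losses and scaling laws require.

The necessity of our inequality is standard. It underlies the entropic proof of Chang's inequality [20], and related bounds appear in [21]. Our contribution is the constructive converse. Its dual concerns quantiles of sums of independent variables, for which [22] gives two-sided estimates. The idea of serving agents sequentially while matching their interim allocations exactly comes from Alaei's work on auctions [23].

Section III sets up the model, and Section IV characterizes feasible influence. Section V constructs the mechanism. Section VI evaluates it analytically, and Section VII concludes.

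## III. Federated Learning and Mechanism Model

### A. FL with Randomized Client Participation

There are $N\ge2$ clients with data weights $a_n$. In each of $R$ rounds, client $n$ participates independently with probability $q_n\in[0,1]$, and its update receives weight $a_n/q_n$. For smooth, strongly convex losses, [2, Theorem 1] bounds the expected optimality gap by

$$\frac1R\Big(\alpha\sum_n\frac{(1-q_n)a_n^2G_n^2}{q_n}+\beta\Big)=g_0+\frac\alpha R\sum_n\frac{a_n^2G_n^2}{q_n}.\tag{1}$$

Here $G_n>0$ bounds client $n$'s gradients, and $\alpha,\beta,g_0$ do not depend on $\boldsymbol q$. As in [2], we adopt (1) as the definition of model performance.

We add one feature: everyone can fall back on a default model with gap $\Delta>g_0$. Otherwise, (1) would let the server threaten clients with unbounded losses. We rescale the gap so that $g_0$ becomes $0$ and $\Delta$ becomes $1$, and call the result the *loss* $\ell$. A pair $(\boldsymbol q,\ell)$ is feasible if

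$$\min\{1,S(\boldsymbol q)\}\le\ell\le1,\qquad S(\boldsymbol q):=\sum_n\frac{A_n}{q_n},\qquad A_n:=\frac{\alpha a_n^2G_n^2}{R(\Delta-g_0)}.\tag{2}$$

Losses above the minimum are feasible because the server can ignore updates or cancel training.

### B. Mechanism Design with Private Types

Client $n$ has a private type $\theta_n=(c_n,v_n)\in\Theta_n$, with cost parameter $0<c_n\le\bar c_n$ and intrinsic value $v_n\ge0$. Types are independent across clients, with known priors $\pi_n$. All rules are measurable, and payments are integrable. Conditioning on $\theta_n$ means integrating out everything else.

**1) Server's Decision Problem:** The server commits to a randomized map from reported types to a feasible pair $(\boldsymbol q,\ell)$ and payments $y_n\in\mathbb R$. Given a budget $B\ge0$, it solves

$$\textbf{P1:}\qquad \mathrm{OPT}(B):=\inf\ \mathbb E[\ell]\quad\text{s.t.}\quad\sum_n\mathbb E[y_n]\le B$$

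and the clients' constraints below. We call a mechanism *admissible* if it satisfies all these constraints. By the revelation principle, P1 covers every Bayesian equilibrium of every mechanism with voluntary participation.

**2) Clients' Decision Problem:** Client $n$ has utility $y_n-c_nq_n^\tau+v_n(1-\ell)$, where $1<\tau\le2$. The analysis in [2] uses $\tau=2$. A client who refuses to join makes unbiased training impossible, and obtains utility $0$.

A *menu* is a triple $(x,z,p)$ of functions of the report, giving workload, loss and payment. It is *truthful* if, for all types $\theta=(c,v)$ and $\theta'$,

$$U(\theta,\theta)\ge\max\{0,U(\theta,\theta')\},\qquad U(\theta,\theta'):=p(\theta')-c\,x(\theta')+v(1-z(\theta')).\tag{3}$$

The clients' constraints require each interim menu

$$(X_n,\ell_n,Y_n):=\mathbb E[(q_n^\tau,\ell,y_n)\mid\theta_n]$$

to be truthful.

### C. Challenges in Solving P1

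Problem P1 has variables for exponentially many type profiles. Constraints (3) involve only the interim menus, but these cannot be chosen separately, because all the $\ell_n$ must be conditional expectations of one bounded random variable. We analyze this restriction first.

## IV. Feasibility Analysis for Clients' Influence

The type spaces in this section are arbitrary.

### A. Key Definitions

Let $h(r)=r\ln r-r+1\ge0$. For a bounded random variable $u\ge0$, define

$$\mathrm{Ent}(u):=\mathbb E[u\ln u]-\mathbb Eu\,\ln\mathbb Eu=\inf_{a>0}\mathbb E[a\,h(u/a)].\tag{4}$$

The infimum is attained at $a=\mathbb Eu$ when this is positive. The functional $\mathrm{Ent}$ is convex and positively homogeneous, hence subadditive. It vanishes on constants, and $\mathrm{Ent}(u)\le\mathrm{Var}(u)/\mathbb Eu$.

### B. Sequential Vote

Fix $K,W>0$ and functions $u_n:\Theta_n\to[0,KW]$ with $\mathbb Eu_n\le W$. The vote starts from a cancellation probability $Z_0\ge W$, which the clients update in turn. It is *open* at step $n$ if $Z_{n-1}\le1/(1+K)$. With $W_n:=\mathbb E[Z_{n-1}\mathbf 1\{\text{open}\}]$, set

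$$Z_n=\begin{cases}Z_{n-1}\rho_n&\text{if open},\\ Z_{n-1}&\text{otherwise},\end{cases}\qquad\rho_n:=1+\frac{u_n(\theta_n)-\mathbb Eu_n}{W_n}.$$

**Lemma 1.** *Let $H=\sum_n\mathrm{Ent}(u_n)$, and assume $T:=1/((1+K)Z_0)>1$. Suppose that, for some $t>0$,*

$$Z_0-W\ \ge\ \min\Big\{\frac{HT}{h(T)},\ \ Z_0T^{-t}\exp\Big(\frac{t(1+t)(1+K)^tH}{W}\Big)\Big\}.\tag{5}$$

*Then $Z_N$ is well defined, lies in $[0,1]$, and satisfies $\mathbb E[Z_N\mid\theta_n]=Z_0+u_n-\mathbb Eu_n$ for every $n$.*

*Proof.* See Appendix A.

### C. Main Feasibility Result

**Theorem 1** (Entropy Characterization of Influence). *Let $z_n:\Theta_n\to[0,1]$ have common mean $\delta\in(0,1)$.*

*(a) If $z_n=\mathbb E[Z\mid\theta_n]$ for all $n$ and some random variable $Z\in[0,1]$, then*

$$\sum_n\mathrm{Ent}(z_n)\le\delta\ln\frac1\delta.\tag{6}$$

*(b) Conversely, suppose that (6) holds and $\delta\le1/100$. Then there are a rule $Z(\boldsymbol\theta)\in[0,1]$ with $\mathbb EZ\le12\delta$ and a constant $\kappa\le1$ such that*

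$$\mathbb E[1-Z\mid\theta_n]=\kappa\,(1-z_n)\quad\text{for all }n.\tag{7}$$

*(c) For each $\eta>0$ there is $\gamma>0$, depending only on $\eta$, with the following property. If (6) holds, $\delta\le\gamma$, and $z_n\le\delta^{1-\gamma}$ for all $n$, then (7) can be achieved with $\kappa\le1$ and $\mathbb EZ\le(1+\eta)\delta$.*

**Corollary 1.** *If (6) holds and $\delta\le1/2$, then some $Z\in[0,1]$ has $\mathbb E[Z\mid\theta_n]=\delta+(z_n-\delta)/1400$ for all $n$.*

*Proof.* Appendix B proves both statements.

Theorem 1 has three consequences for design.

- *(Influence budget)* Cancelling with probability $\delta$ creates $\delta\ln(1/\delta)$ units of influence. Client $n$'s menu consumes $\mathrm{Ent}(z_n)$ of them.
- *(Exact incentives)* Identity (7) multiplies the benefit of every report by the same $\kappa\ge1-\mathbb EZ$. Scaling workloads and payments by $\kappa$ therefore preserves (3) exactly.
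- *(Votes and vetoes)* The construction treats reports with very large $z_n$ as independent randomized vetoes. All other reports enter the sequential vote.

## V. Optimal Mechanism Analysis

### A. Clients' Menus

We choose menus $(x_n,z_n,p_n)$ with $x_n\in(0,1]$ and $z_n\in[0,1]$, and write $s_n:=A_nx_n^{-1/\tau}$. In the following program, $s$ accounts for the loss due to partial participation, and $\delta$ for the loss due to cancellation:

$$\begin{aligned}\textbf{P2:}\quad\mathrm{CP}(B):=\inf\ \ &s+\delta\\ \text{s.t.}\ \ &\text{each menu is truthful},\qquad\textstyle\sum_n\mathbb Ep_n\le B,\\ &\textstyle\sum_n\mathbb Es_n\le s,\qquad s_n\le s\ \text{ for all }n,\\ &\mathbb Ez_n=\delta\ \text{ for all }n,\qquad\textstyle\sum_n\mathrm{Ent}(z_n)\le\delta\ln(1/\delta).\end{aligned}$$

Problem P2 is convex. For finite type spaces, it has $3\sum_n|\Theta_n|+2$ variables and attains its minimum whenever it is feasible. Clients interact only through $s$, $\delta$ and three sums.

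### B. Server's Implementation

A client's report also affects the model through $S(\boldsymbol q)$. The next lemma lets the server remove this effect.

**Lemma 2.** *Suppose that $\sum_n\mathbb Es_n\le s$ and all $s_n\le s/m$, where $m\ge1$. Fix $\eta>0$, and let*

$$q_n=\min\{1,\Gamma x_n^{1/\tau}\},\qquad\Gamma=\frac1{1+\eta}+\frac{(\sum_ks_k-s)_+}{\eta s}.$$

*Then $S(\boldsymbol q)\le(1+\eta)s$ for every profile. Moreover, $\mathbb E[q_n^\tau\mid\theta_n]\le\omega^\tau x_n$, where $\omega:=\frac1{1+\eta}+\frac{\sqrt{2/m}}\eta$.*

*Proof.* See Appendix C.

Given a feasible point of P2, take $(Z,\kappa)$ from Theorem 1, or $(0,1)$ if $\delta=0$. Put $\bar s=(1+\eta)s$ and $\kappa'=\kappa(1-\bar s)$, and suppose that $\omega\le\kappa'$. The **menu-and-vote (MV) mechanism** acts on the reports as follows.

1. With probability $Z(\boldsymbol\theta)$, cancel training. Otherwise, train with the levels of Lemma 2 and deliver loss $\bar s$.
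2. Raise each workload $q_n^\tau$ to $(1-\lambda)q_n^\tau+\lambda$, choosing $\lambda=\lambda_n(\theta_n)\in[0,1]$ so that its interim mean equals $\kappa'x_n$. Surplus updates are ignored.
3. Pay $y_n=\kappa'\big(p_n(\theta_n)-p_{n+1}(\theta_{n+1})+\mathbb Ep_{n+1}\big)$, with indices modulo $N$.

Step 2 is possible because $\omega^\tau\le\kappa'\le1$. Step 3 is the balancing device of [24], and makes the total payment equal to $\kappa'\sum_n\mathbb Ep_n\le B$ in every realization. By (7), each type's interim utility from each report is $\kappa'$ times its utility in the menu. Thus MV is admissible, and

$$\mathbb E[\ell]\le(1+\eta)s+\mathbb EZ.\tag{8}$$

Whenever training takes place, every $q_n$ is positive, so the aggregation is unbiased.

### C. Optimality of the MV Mechanism

**1) Arbitrary priors:** Define the budget floor $b(\varepsilon):=\sum_n\bar c_n(A_n/\varepsilon)^\tau$.

**Theorem 2** (Constant-Factor Optimality).

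*(a) A feasible point of P2 with $s+\delta\le1/100$ yields an MV mechanism with expected loss at most $12(s+\delta)$.*

*(b) Suppose that some admissible mechanism with budget $B$ has expected loss at most $\varepsilon\le1/400$. Then P2 with budget $\max\{B,b(\varepsilon)\}$ has a feasible point with $s+\delta\le4\varepsilon$. The corresponding MV mechanism has expected loss at most $48\varepsilon$.*

*Proof.* See Appendix D.

**Remark:** If $\varepsilon>1/400$, doing nothing has loss below $400\varepsilon$, so the factor is universally bounded. For identical clients with costs in a fixed positive interval, the floor is an $O(N^{-\tau})$ fraction of the training cost needed to reach loss $\varepsilon$; see (9).

**2) Large populations:** Group clients with the same $A_n$ and the same prior into classes. An instance is *$m$-thick* if every type of every class has expected count at least $m$ in that class. In particular, its type spaces are finite.

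**Theorem 3** (Asymptotic Optimality). *Consider any sequence of $m$-thick instances and budgets $B\ge0$ with $m\to\infty$ and $\mathrm{OPT}(B)\to0$. Then $\mathrm{CP}(B)=(1+o(1))\mathrm{OPT}(B)$, and an MV mechanism with budget $B$ has expected loss $(1+o(1))\mathrm{OPT}(B)$.*

*Proof.* See Appendix E.

**Remark:** It suffices that the $A_n$ within each class agree up to a uniform factor $1+o(1)$. Indeed, OPT is monotone in the $A_n$, and rounding them up or down changes CP by at most that factor.

## VI. Analytical Evaluation

### A. Setup

We now take $A_n=A/N^2$ with $A$ fixed, which corresponds to equal data weights. The clients share a fixed prior $\pi$ with costs in $[\underline c,\bar c]$, where $\underline c>0$.

On the event $\{\ell<1\}$, the power-mean inequality gives $\sum_nq_n^\tau\ge N(A/(N\ell))^\tau$. If $\mathbb E\ell=\varepsilon$, this event has probability at least $1-\varepsilon$. Jensen's inequality then yields

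$$\mathbb E\sum_nq_n^\tau\ge A^\tau N^{1-\tau}(1-\varepsilon)^{\tau+1}\varepsilon^{-\tau}.\tag{9}$$

In Theorems 4 and 5, the support of $\pi$ is finite. It contains a type with positive value and the type $\theta^\circ=(\bar c,0)$, which is expensive and indifferent to the model. Costs and values may be correlated.

Let $\sigma^*$ be the infimum of $\sqrt{\mathrm{Var}\,\psi}$ over functions $x>0$, $\psi$ and $p$ of one client's type that satisfy

$$\begin{gathered}\theta\in\arg\max_{\theta'}\{p(\theta')-cx(\theta')-v\psi(\theta')\}\quad\text{for all }\theta=(c,v),\\ p(\theta^\circ)\ge\bar c\,x(\theta^\circ),\qquad\mathbb Ep\le0,\qquad\mathbb E[x^{-1/\tau}]\le1.\end{gathered}\tag{10}$$

Thus $\sigma^*$ is the least influence that makes a normalized menu pay for itself.

### B. Results

**1) Optimal loss:** Put

$$\Lambda_N=\frac{2\tau-1}{2\tau+2}\ln N,\qquad D_N=\sigma^*\Big(\frac AN\Big)^\tau\sqrt{\frac N{2\Lambda_N}}.$$

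**Theorem 4** (Self-Financing Law). *We have $0<\sigma^*<\infty$. For every fixed $B\ge0$, as $N\to\infty$,*

$$\mathrm{OPT}(B)\sim\varepsilon_N:=\Big(1+\frac1\tau\Big)(\tau D_N)^{1/(\tau+1)}.$$

*For quadratic costs, this reads*

$$\mathrm{OPT}(B)\sim3\Big(\frac{A^2\sigma^*}4\Big)^{1/3}N^{-1/2}(\ln N)^{-1/6}.$$

*Proof.* See Appendix F.

The rate does not require an atom at value zero.

**Proposition 1.** *Suppose instead that $v$ is independent of $c$ and is supported on an interval starting at $0$. Let its distribution function $\Phi$ have a positive density $\varphi$ with $(1-\Phi)/\varphi$ bounded, as for uniform or exponential values. Then, for fixed $B\ge0$,*

$$\mathrm{OPT}(B)=\Theta\big((N^{2\tau-1}\ln N)^{-1/(2\tau+2)}\big).$$

*Proof.* See Appendix G.

**2) Comparison with other schemes:** Under the linear pricing of [2], the server knows all types and pays $P_nq_n$, and each client chooses its own $q_n$.

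**Theorem 5** (Limits of Linear Pricing and Dominant Strategies).

*(a) Every linear-pricing equilibrium within budget has loss $\Omega(N^{-(\tau-1)/(\tau+1)})$ if $B=0$, and $\Omega(N^{-(\tau-1)/\tau})$ for fixed $B>0$.*

*(b) Let $B=0$. Every mechanism that satisfies incentive compatibility, voluntary participation and the budget at each type profile has expected loss $\Omega(N^{-(\tau-1)/(\tau+1)})$.*

*Proof.* See Appendix H.

*Table I. Loss at zero budget with quadratic costs.*

| Scheme | Types | Loss |
|---|---|---|
| Linear pricing [2] | known | $\Omega(N^{-1/3})$ |
| Dominant strategies, ex post constraints | private | $\Omega(N^{-1/3})$ |
| MV, and the Bayesian optimum | private | $\Theta(N^{-1/2}(\ln N)^{-1/6})$ |

For fixed $B>0$, MV still beats linear pricing by an unbounded factor. This factor is polynomial in $N$ for $\tau<2$, and is $\Omega((\ln N)^{1/6})$ for $\tau=2$.

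**3) Impact of system parameters:**

- *(Intrinsic value)* Suppose that the cost $c$ is known, and that the value is $\bar v$ with probability $r$ and zero otherwise. Then (10) forces $r\bar v(\psi(c,0)-\psi(c,\bar v))\ge c$, and equality is attainable with $x\equiv1$. Hence $\sigma^*=(c/\bar v)\sqrt{(1-r)/r}$. Interested clients receive $p=c-c/r<0$, so bi-directional payments survive private information.
- *(Budget)* A fixed budget does not affect the leading term. For $\tau=2$, the clients finance a training cost of order $(\ln N)^{1/3}$, although their total value is of order $N$.
- *(Cancellation)* In the construction of Appendix F, deliberate cancellation accounts for a fraction $1/(\tau+1)$ of the loss asymptotically. This risk is what induces clients to pay.

## VII. Conclusion and Future Work

We characterized the influence that a shared model can offer its clients by one entropy inequality. This led to a near-optimal mechanism for unbiased FL with private costs and values, and to the exact asymptotic accuracy that such a system can finance.

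The results concern the participation-dependent part of the bound (1). They assume a common fallback model, independent types with known priors, and a server that can commit. We have not optimized the constants in Theorem 2 or the speed of convergence in Theorem 3. Client-specific fallback models and unknown priors remain open.

## Appendix

### A. Proof of Lemma 1

We show by induction that $W_n\ge W$. Since $T>1$, we have $W_1=Z_0\ge W$. Suppose that $W_1,\dots,W_n\ge W$. For $k\le n$, the factor $\rho_k$ lies in $[0,1+K]$, has mean $1$, and is independent of the earlier steps. Hence $Z_0,\dots,Z_n$ is a martingale in $[0,1]$. By homogeneity and subadditivity,

$$W_k\,\mathrm{Ent}(\rho_k)=\mathrm{Ent}(u_k+W_k-\mathbb Eu_k)\le\mathrm{Ent}(u_k).\tag{11}$$

We bound $Z_0-W_{n+1}=\mathbb E[Z_n\mathbf 1\{Z_n>TZ_0\}]$ in two ways.

First, $\mathrm{Ent}(Z_k)-\mathrm{Ent}(Z_{k-1})=W_k\mathrm{Ent}(\rho_k)$, so $\mathrm{Ent}(Z_n)\le H$. Since $h(r)/r$ increases on $[1,\infty)$,

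$$H\ge\mathbb E[Z_0h(Z_n/Z_0)]\ge(Z_0-W_{n+1})\,h(T)/T.$$

Second, let $C_t=t(1+t)(1+K)^t$. On $[0,1+K]$,

$$r^{1+t}\le1+(1+t)(r-1)+C_th(r),$$

because the two sides agree to first order at $r=1$ and the right side has the larger second derivative. By (11), $1\le\mathbb E\rho_k^{1+t}\le\exp(C_t\mathrm{Ent}(u_k)/W)$. Therefore

$$Z_0-W_{n+1}\le(TZ_0)^{-t}\,\mathbb EZ_n^{1+t}\le Z_0T^{-t}\exp(C_tH/W).$$

Condition (5) now gives $W_{n+1}\ge W$, which completes the induction.

Finally, the steps after $n$ preserve conditional means. Thus $\mathbb E[Z_N\mid\theta_n]=\mathbb E[Z_n\mid\theta_n]=Z_0+W_n(\rho_n-1)$, as claimed. ∎

### B. Proofs of Theorem 1 and Corollary 1

Write $\Lambda=\ln(1/\delta)$.

*Part (a).* Let $Q$ have density $\mathbb E[Z\mid\boldsymbol\theta]/\delta\le1/\delta$ with respect to $\bigotimes_n\pi_n$. Its marginals $Q_n$ have densities $z_n/\delta$. Hence

$$\Lambda\ge\mathrm{KL}\big(Q\,\|\,\textstyle\bigotimes\pi_n\big)=\mathrm{KL}\big(Q\,\|\,\bigotimes Q_n\big)+\sum_n\mathrm{KL}(Q_n\|\pi_n)\ge\frac1\delta\sum_n\mathrm{Ent}(z_n).$$

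*Part (b).* Call a type *large* if $z_n>\delta^{3/4}$. Split $\sum_n\mathbb E[\delta h(z_n/\delta)]$ into the contribution $H_1$ of the large types and the remainder $H_0$. By (6), $H_0+H_1\le\delta\Lambda$.

*Step 1: vetoes.* On large types, set $b_n=(z_n-\delta)/(1-\delta)$ and $\tilde z_n=\delta$. Elsewhere, set $b_n=0$ and $\tilde z_n=z_n$. Then

$$1-z_n=(1-b_n)(1-\tilde z_n),\qquad\mathbb Eb_n\le\delta.$$

Concavity of the logarithm gives $h(r)=\int_1^r\ln u\,du\ge\frac12(r-1)\ln r$ for $r\ge1$. Large types have $\ln(z_n/\delta)\ge\Lambda/4$, so

$$\sum_n\mathbb Eb_n\le\frac{8H_1}{(1-\delta)\Lambda}\le\frac{8.1H_1}\Lambda.$$

*Step 2: a vote conditional on no veto.* Define $\tilde\pi_n=(1-b_n)\pi_n/(1-\mathbb Eb_n)$. Under $\tilde\pi_n$, the mean $\tilde\delta_n$ of $\tilde z_n$ satisfies $1-\tilde\delta_n=(1-\delta)/(1-\mathbb Eb_n)$. In particular, $\tilde\delta_n\le\delta$. We apply Lemma 1 under these priors, with

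$$W=3\delta,\qquad K=\frac{\delta^{-1/4}}3,\qquad Z_0=3\delta+\frac{8H_0}\Lambda,\qquad u_n=\frac{1-Z_0}{1-\tilde\delta_n}\,\tilde z_n.$$

We have $u_n\le\tilde z_n\le KW$, and the mean of $u_n$ is at most $W$. Taking $a=\delta$ in (4) and using $h(1)=0$ gives $H\le H_0/(1-\delta)$.

Since $K\ge1$ and $Z_0\le11\delta$, we have $T\ge\frac3{22}\delta^{-3/4}>4$. As $\Lambda>4.6$, it follows that $\ln T\ge\frac34\Lambda-2\ge0.31\Lambda$. For $T\ge4$,

$$h(T)/T=\ln T-1+1/T\ge0.45\ln T.$$

Thus $h(T)/T\ge0.13\Lambda$, and $HT/h(T)\le8H_0/\Lambda=Z_0-W$. So (5) holds.

*Step 3: combination.* Define $1-Z=(1-Z_N)\prod_k(1-b_k)$. Integrating $\theta_k$, for $k\ne n$, against the factor $1-b_k$ changes its law to $\tilde\pi_k$. Lemma 1 therefore gives

$$\mathbb E[1-Z\mid\theta_n]=(1-b_n)\,\frac{(1-Z_0)(1-\tilde z_n)}{1-\tilde\delta_n}\prod_{k\ne n}(1-\mathbb Eb_k)=\kappa(1-z_n),$$

where $\kappa=\frac{1-Z_0}{1-\delta}\prod_k(1-\mathbb Eb_k)\le1$. Moreover, $\mathbb EZ\le Z_0+\sum_k\mathbb Eb_k\le11.1\delta$.

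*Part (c).* Apply Lemma 1 under the original priors, with

$$W=(1+\eta/2)\delta,\quad Z_0=(1+\eta)\delta,\quad K=\delta^{-\gamma},\quad u_n=\kappa z_n,\quad\kappa=\frac{1-Z_0}{1-\delta}.$$

Take $t=k/\Lambda$ for a constant $k$. As $\gamma\to0$, uniformly over $\delta\le\gamma$, we have $T\to\infty$, $t\to0$, $(1+K)^t\to1$ and $T^{-t}\to e^{-k}$. Since $H\le\delta\Lambda$, the second term in (5) is at most

$$(1+o(1))\,Z_0\exp\Big(-k+\frac k{1+\eta/2}\Big).$$

Choosing first $k$ large and then $\gamma$ small makes this less than $Z_0-W=\eta\delta/2$. Then $Z=Z_N$ has mean $Z_0$ and satisfies (7).

*Corollary 1.* If $\delta\le1/100$, the rule in (b) has interim values $\mathbb EZ+\kappa(z_n-\delta)$, with $\kappa\ge0.88$. Multiplying it by $\delta/\mathbb EZ\in[1/12,1]$ gives interim values $\delta+\lambda(z_n-\delta)$, with $\lambda\ge1/14$.

If $1/100<\delta\le1/2$, apply this to $z_n/(100\delta)$, which satisfies (6) with mean $1/100$. Mixing with the constant $1$ restores the mean $\delta$ and leaves $\lambda\ge(1-\delta)/(1400\delta)\ge1/1400$. In both cases, mixing with the constant $\delta$ reduces $\lambda$ to $1/1400$. ∎

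### C. Proof of Lemma 2

Let $D=(\sum_ks_k-s)_+/s$. If $\Gamma\le1$, then $S(\boldsymbol q)\le s(1+D)/\Gamma\le(1+\eta)s$. If $\Gamma>1$, then $s_n\ge A_n$ gives

$$A_n/q_n=\max\{A_n,s_n/\Gamma\}\le s_n/\Gamma+A_n(1-1/\Gamma).$$

Since $\sum_nA_n\le s$, summing yields $S(\boldsymbol q)\le s+sD/\Gamma\le(1+\eta)s$.

Next, $\sum_ks_k-s\le s_n+\sum_{k\ne n}(s_k-\mathbb Es_k)$, and $\sum_k\mathrm{Var}(s_k)\le s^2/m$. Hence $\mathbb E[D^2\mid\theta_n]\le m^{-2}+m^{-1}\le2/m$. Minkowski's inequality and $\tau\le2$ give $\mathbb E[\Gamma^\tau\mid\theta_n]\le\omega^\tau$. ∎

### D. Proof of Theorem 2

*Part (a).* Use Theorem 1(b), and Lemma 2 with $m=1$ and $\eta=3$. Then $\omega<0.73$, while $\kappa'\ge1-12\delta-4s\ge0.88$. By (8), the expected loss is at most $4s+12\delta$.

*Part (b).* We first record two inequalities that hold for any mechanism. Independence of the types and Bessel's inequality give, for bounded $V$,

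$$\sum_n\mathrm{Var}\big(\mathbb E[V\mid\theta_n]\big)\le\mathrm{Var}(V).\tag{12}$$

Next, let $G\subseteq\{\ell<1\}$ be an event, and let $g_n=\Pr(G\mid\theta_n)$. Where $g_n>0$, Jensen's inequality gives $\mathbb E[\mathbf 1_G/q_n\mid\theta_n]\ge g_n(X_n/g_n)^{-1/\tau}\ge g_n^2X_n^{-1/\tau}$. Since $S(\boldsymbol q)\le\ell$ on $G$,

$$\sum_n\mathbb E\big[g_n^2A_nX_n^{-1/\tau}\big]\le\mathbb E[\ell\mathbf 1_G],\tag{13}$$

where types with $g_n=0$ contribute zero.

Now take the mechanism in the statement. By (2), $\sum_nA_n\le\varepsilon$, so $x_n^0:=(A_n/\varepsilon)^\tau\le1$. Set

$$x_n=\frac{X_n+x_n^0}2,\qquad z_n=\frac{\ell_n}2,\qquad p_n=\frac{Y_n+\bar c_nx_n^0}2,\qquad\delta=\frac{\mathbb E\ell}2.$$

Each utility is half its original value, plus a nonnegative term that does not depend on the report. The menus are therefore truthful. Their total expected payment is at most $(B+b(\varepsilon))/2$. The entropy constraint follows from Theorem 1(a) and homogeneity.

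It remains to bound $s_n\le2\min\{\varepsilon,A_nX_n^{-1/\tau}\}$. Take $G=\{\ell<1\}$, so that $g_n\ge1-\ell_n$. By (13), the types with $\ell_n\le0.1$ contribute at most $2\varepsilon/0.81$ to $\sum_n\mathbb Es_n$. By (12) and Chebyshev's inequality,

$$\sum_n\Pr(\ell_n>0.1)\le\frac\varepsilon{(0.1-\varepsilon)^2}<0.3,$$

so the other types contribute at most $0.6\varepsilon$. Hence $s=3.5\varepsilon$ is feasible, and $s+\delta\le4\varepsilon$. Part (a) completes the proof. ∎

### E. Proof of Theorem 3

*From mechanisms to P2.* Fix $\eta\in(0,1/4)$, and take an admissible mechanism with expected loss $\varepsilon\le(1+\eta)\mathrm{OPT}(B)$. Randomly permuting the clients within each class, we may assume that it is symmetric. Far enough along the sequence, $m\ge\eta^{-3}$, $\ln(1/\varepsilon)-1\ge\eta^{-3}$ and $\varepsilon<\eta$.

If $V$ is a bounded function of $\ell$, then symmetry, thickness and (12) give

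$$\big|\mathbb E[V\mid\theta_n]-\mathbb EV\big|\le\sqrt{\mathrm{Var}(V)/m}\quad\text{for every type}.\tag{14}$$

Let $G=\{\ell\le\varepsilon/\eta\}$, $\varepsilon_0=\mathbb E[\ell\mathbf 1_G]$ and $\varepsilon_1=\varepsilon-\varepsilon_0$. Markov's inequality gives $\Pr(G^c)\le\eta$, and (14) then gives $g_n\ge1-2\eta$. Take $x_n=X_n$, $p_n=Y_n$ and $s=\sum_n\mathbb Es_n$. By (13), $s\le\varepsilon_0/(1-2\eta)^2$. Symmetry and thickness give $s_n\le s/m$.

If $\varepsilon_0\le\eta\varepsilon$, take $z_n=\ell_n$. By Theorem 1(a), this is feasible, with $s+\delta\le(1+4\eta)\varepsilon$.

Otherwise, put $V=\ell\mathbf 1_G$, so that $\mathrm{Var}(V)\le\varepsilon^2/\eta$, and take

$$z_n=\ell_n-\varepsilon_0+\eta\varepsilon=\mathbb E[\ell\mathbf 1_{G^c}\mid\theta_n]+\big(\mathbb E[V\mid\theta_n]-\varepsilon_0+\eta\varepsilon\big).$$

The last summand has mean $\eta\varepsilon$ and is nonnegative by (14). Subtracting a positive constant from $\ell_n$ preserves truthfulness. The common mean is $\delta=\varepsilon_1+\eta\varepsilon\le\varepsilon$. Subadditivity, Theorem 1(a) and (12) yield

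$$\sum_n\mathrm{Ent}(z_n)\le\varepsilon_1\ln\frac1{\varepsilon_1}+\frac{\mathrm{Var}(V)}{\eta\varepsilon}\le\varepsilon_1\ln\frac1{\varepsilon_1}+\frac\varepsilon{\eta^2}\le\delta\ln\frac1\delta.$$

The last step holds because $u\ln(1/u)$ has derivative at least $\eta^{-3}$ on $(0,\varepsilon]$. Thus the point is feasible, with $s+\delta\le((1-2\eta)^{-2}+\eta)\varepsilon$. Since $\eta$ is arbitrary, $\mathrm{CP}(B)\le(1+o(1))\mathrm{OPT}(B)$.

*From P2 to mechanisms.* By convexity, P2 has a symmetric minimizer, and its $s$ and $\delta$ tend to zero. Thickness gives $s_n\le s/m$. If $\delta>0$, it also gives $m\,h(z_n/\delta)\le\ln(1/\delta)$. Since $h(r)\ge r$ for $r\ge e^2$,

$$z_n\le\delta\max\{e^2,\ln(1/\delta)\}.$$

For each fixed $\eta>0$, Theorem 1(c) therefore applies eventually. Also $\omega\to1/(1+\eta)$ and $\kappa'\to1$, so $\omega\le\kappa'$ eventually. By (8), MV has expected loss at most $(1+\eta)\mathrm{CP}(B)$. This loss is at least $\mathrm{OPT}(B)$, and both claims follow. ∎

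### F. Proof of Theorem 4

Let $v_+$ be the smallest positive value. For $M\ge0$, the triple

$$x=0,\qquad\psi=M\mathbf 1\{v=0\},\qquad p=-Mv_+\mathbf 1\{v>0\}\tag{15}$$

satisfies the first two constraints of (10), and these constraints are preserved under addition. Adding (15), with $M$ large, to the constant triple $(1,0,\bar c)$ shows that $\sigma^*<\infty$.

For any solution of (10), comparison with the report $\theta^\circ$ gives $p\ge cx-v(\psi(\theta^\circ)-\psi)$. Since $\mathbb Ep\le0$ and $\mathbb Ex\ge1$, we obtain $\underline c\le\mathbb E[v(\psi(\theta^\circ)-\psi)]$. The support is finite, so $\sigma^*>0$.

We use three elementary facts:

- $\varepsilon_N=\min_{s>0}(s+D_Ns^{-\tau})$, attained at $s=(\tau D_N)^{1/(\tau+1)}$.
- $\ln(1/\varepsilon_N)\sim\Lambda_N$.
- $\mathrm{Ent}(u)=(1+o(1))\mathrm{Var}(u)/(2\mathbb Eu)$ when $u/\mathbb Eu\to1$ uniformly.

*Upper bound on CP.* Fix $\eta>0$, and take a solution of (10) with $\mathbb E\psi=0$ and $\sqrt{\mathrm{Var}\,\psi}\le(1+\eta)\sigma^*$. Let $s$ be the minimizer above, and put

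$$\xi=\Big(\frac A{Ns}\Big)^\tau,\qquad\delta=(1+2\eta)D_Ns^{-\tau}=(1+2\eta)\sigma^*\xi\sqrt{\frac N{2\Lambda_N}}.$$

Give every client the menu $(\xi x,\ \delta+\xi\psi,\ \xi p)$. Since $\xi$, $\delta$ and $\xi/\delta$ tend to zero, its entries are in range for large $N$. It is truthful, because every type obtains nonnegative utility by reporting $\theta^\circ$. The budget constraint holds, $\sum_n\mathbb Es_n\le s$, and $s_n=O(s/N)$. Finally,

$$N\,\mathrm{Ent}(\delta+\xi\psi)\le(1+o(1))\Big(\frac{1+\eta}{1+2\eta}\Big)^2\delta\Lambda_N\le\delta\ln\frac1\delta$$

for large $N$. Thus $\mathrm{CP}(B)\le(1+2\eta)\varepsilon_N$ eventually.

*Lower bound on CP.* Take a symmetric minimizer $(x,z,p,s,\delta)$, and again put $\xi=(A/(Ns))^\tau$. Since $s+\delta\le2\varepsilon_N$ eventually,

$$N\xi=\Omega\big(N^{(2-\tau)/(2\tau+2)}(\ln N)^{\tau/(2\tau+2)}\big)\to\infty.$$

The triple $(x,z,p)/\xi$ satisfies (10), except that its mean payment is bounded only by $B/(N\xi)=o(1)$. Adding (15) with $M=o(1)$ repairs this. Hence $\sqrt{\mathrm{Var}\,z}\ge(\sigma^*-o(1))\xi$.

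Put $z'=z+\eta\varepsilon_N$ and $\delta'=\delta+\eta\varepsilon_N$. Then

$$N\,\mathrm{Ent}(z')\le\delta\ln(1/\delta)\le\delta'\ln(1/\delta')\sim\delta'\Lambda_N.$$

Thus $\mathbb Eh(z'/\delta')\to0$, so $z'/\delta'\to1$ on the finite support. It follows that $\mathrm{Var}\,z\le(2+o(1))\delta'^2\Lambda_N/N$. The two variance bounds give $\delta'\ge(1-o(1))D_Ns^{-\tau}$, and hence $s+\delta\ge(1-\eta-o(1))\varepsilon_N$.

We have shown that $\mathrm{CP}(B)\sim\varepsilon_N$. Theorem 2(a) gives $\mathrm{OPT}(B)\to0$. Theorem 3, with $m=N\min_\theta\pi(\theta)$, completes the proof. ∎

### G. Proof of Proposition 1

For the upper bound, let $v_0$ be the median value, and take

$$x=1,\qquad\psi=(2\bar c/v_0)\mathbf 1\{v<v_0\},\qquad p=\bar c-2\bar c\,\mathbf 1\{v\ge v_0\}.$$

Truthful reporting is optimal, $\mathbb Ep=0$, and a low report covers every cost. Center and scale this menu as in Appendix F, with $\sqrt{\mathrm{Var}\,\psi}$ in place of $\sigma^*$. Theorem 2(a) gives the stated rate.

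For the lower bound, take an admissible mechanism whose expected loss $\varepsilon$ is at most a constant times that rate. Let $w(v)=(1-\Phi(v))/\varphi(v)-v$. This variable has mean zero and is bounded above. It has finite variance, because a hazard rate bounded below gives $v$ an exponential tail.

By the envelope formula [25], type $(c,v)$ has utility at least $\int_0^v(1-\ell_n(c,u))\,du$. Taking expectations gives $\mathbb E[Y_n-c_nX_n]\ge\mathbb E[w(v_n)(1-\ell_n)]$. With $J=\sum_nw(v_n)$, we obtain

$$\underline c\ \mathbb E\sum_nq_n^\tau\le B+\mathbb E[\ell J].$$

For $0<\lambda\le1$, Jensen's inequality under the density $\ell/\varepsilon$ gives

$$\lambda\,\mathbb E[\ell J]/\varepsilon\le\ln\big(\mathbb E[e^{\lambda J}]/\varepsilon\big)\le\ln(1/\varepsilon)+O(N\lambda^2).$$

Take $\lambda=\sqrt{(\ln N)/N}$, and note that $\varepsilon\ge A/N$. Together with (9), this yields $N^{1-\tau}\varepsilon^{-\tau}=O(B+\varepsilon\sqrt{N\ln N})$. The left side tends to infinity, so $B$ can be dropped, and the claim follows. ∎

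### H. Proof of Theorem 5

*Part (a).* We may assume that $S=S(\boldsymbol q)<1$, so that all $q_n>0$. No client gains by lowering $q_n$, and hence $P_n\ge\tau c_nq_n^{\tau-1}-v_nA_n/q_n^2$. Multiply by $q_n$ and sum. With $\bar v$ the largest value, the power-mean inequality gives

$$B+\bar vS\ge\underline c\sum_nq_n^\tau\ge\underline c\,A^\tau N^{1-\tau}S^{-\tau}.$$

Both bounds follow.

*Part (b).* Write $\ell(\boldsymbol\theta)$, $y_n(\boldsymbol\theta)$ and $x_n(\boldsymbol\theta)$ for the loss, payment and workload, averaged over the mechanism's randomness. Let $\boldsymbol\theta^n$ be the profile with $\theta_n$ replaced by $\theta^\circ$. Voluntary participation of $\theta^\circ$ gives $y_n(\boldsymbol\theta^n)\ge\bar c\,x_n(\boldsymbol\theta^n)$. Incentive compatibility then gives

$$y_n(\boldsymbol\theta)-c_nx_n(\boldsymbol\theta)\ge-v_n\big(\ell(\boldsymbol\theta^n)-\ell(\boldsymbol\theta)\big).$$

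Summing and using the budget, we obtain

$$\underline c\sum_nx_n(\boldsymbol\theta)\le\sum_nv_n\big(\ell(\boldsymbol\theta^n)-\ell(\boldsymbol\theta)\big).\tag{16}$$

Define $\pi^t(\theta)=\pi(\theta)e^{-vt}$ for $\theta\ne\theta^\circ$, and put the remaining mass on $\theta^\circ$. This is a distribution for $t\in[-t_0,0]$, where $t_0>0$ depends only on $\pi$. Let $L(t)$ be the expected loss when types are drawn independently from $\pi^t$.

Differentiating the product measure shows that $L'(t)$ is the expectation of the right side of (16). By (9), which holds under any prior,

$$L'(t)\ge\underline c\,A^\tau N^{1-\tau}(1-L(t))^{\tau+1}L(t)^{-\tau}.$$

In particular, $L$ is nondecreasing. If $L(0)>1/2$, there is nothing to prove. Otherwise, multiplying by $L^\tau$ and integrating over $[-t_0,0]$ gives $L(0)^{\tau+1}\ge2^{-\tau-1}t_0\,\underline c\,A^\tau N^{1-\tau}$. ∎
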